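\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\underline{\tau}}
\newcommand{\tu}{\overline{\tau}}
\DeclareMathOperator{\diag}{diag}

\title{Shocks Caused by Measurement Errors, and the Filter Order That Prevents Them,
for Boundary-Coupled Scalar Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

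\begin{document}
\maketitle

\begin{abstract}
We study scalar conservation laws with positive speeds, coupled by a boundary matrix $H$ which is a strict Euclidean contraction up to diagonal scaling. The boundary input is produced by a low-pass filter of real order $s\in[1,2]$, fed with an inexact boundary measurement. For linear systems, Tanwani, Prieur and Tarbouriech obtain disturbance-to-state stability with $s=1$. We ask which order keeps small solutions of the nonlinear system free of shocks. When the linearized loop is stable, the order $3/2$ is sufficient, and no lower order is sufficient for all such systems. For genuinely nonlinear speeds, an invertible feedback matrix and a family of matrices $H$ of Hadamard type, we find the exact critical order, which can be any number in $(1,3/2)$. With such speeds and feedback, the first-order filter lets arbitrarily small errors drive the system from rest to a shock whenever the spectral radius of $|H|$ exceeds one. Under further conditions on $H$ and on the transit times, the errors of an arbitrarily fine rounding quantizer already produce a shock from small smooth initial data.
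\end{abstract}

\section{Introduction}

A measurement error, such as the error of a quantizer, is bounded but has no regularity. A hyperbolic system does not smooth its boundary input, so any smoothing must be done by the controller. For this reason Tanwani, Prieur and Tarbouriech \cite{TPT} place a first-order filter in the feedback loop of a linear hyperbolic system. Under a Euclidean contraction condition at the boundary, they bound the maximum norm of the state in terms of the maximum norm of the error, and they call this property \emph{disturbance-to-state stability} (DSS). This article asks how much smoothing is needed when the speeds depend on the state.

\subsection{System Class}

For $z\in[0,1]$ and $t\ge0$, let $X=(X_1,\dots,X_n)$ satisfy
\begin{subequations}\label{eq:sys}
\begin{gather}
\partial_tX_i+\lambda_i(X_i)\,\partial_zX_i=0,\qquad X(\cdot,0)=X^0,\label{eq:pde}\\
X(0,t)=HX(1,t)+Bu(t),\label{eq:bc}\\
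y(t)=X(1,t)+d(t).\label{eq:out}
\end{gather}
\end{subequations}
Here $H$ and $B$ are real matrices, the speeds $\lambda_i$ are smooth and positive, and $d\in\cL^\infty$. Only small amplitudes will occur. We therefore assume, at no cost, that the transit times $\tau_i:=1/\lambda_i$ have bounded derivatives and satisfy $0<\tl\le\tau_i\le\tu$ on $\R$.

The controller is the filter with transfer function $(1+\zeta/\alpha)^{-s}$, started at rest:
\begin{equation}\label{eq:cont}
u=K\eta,\qquad \eta(t)=\int_0^tG_s(t-t')\,y(t')\,dt',\qquad
G_s(t):=\frac{\alpha^st^{s-1}\me^{-\alpha t}}{\Gamma(s)}\,\mathbf 1_{t>0}.
\end{equation}
The constant $\alpha>0$ is its bandwidth and $s\in[1,2]$ is its \emph{order}. For $s=1$ this is the controller $\dot\eta=-\alpha(\eta-y)$ of \cite{TPT}, and for $s=2$ it is a cascade of two such filters. We write $F:=BK$.

\subsection{Motivation}

The model of \cite{TPT} is the linearization of \eqref{eq:sys}. In a linear model a steep profile is harmless, whereas in \eqref{eq:pde} it may become a shock. At first sight the first-order filter should prevent this, since it turns a small error into an input with a small slope. However, a wave is split at each reflection, and the slope at one point is a sum over exponentially many paths. The Euclidean contraction condition controls this sum through cancellations between paths with equal travel times. When the speeds depend on the state, these times need not remain equal.

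\subsection{Literature Overview}

The usual boundary conditions for stability \cite{BC} are expressed through
\[
\rho_p(H):=\inf\{\|DHD^{-1}\|_p:\ D\text{ diagonal and positive definite}\},\qquad 1\le p\le\infty,
\]
where $\|\cdot\|_p$ is the induced norm. The number $\rho_\infty(H)$ is the spectral radius of $|H|:=(|H_{ij}|)$. For general quasilinear systems, exponential stability holds in $\cC^1$ if $\rho_\infty<1$ \cite{Li,CB}, in $\cH^2$ if $\rho_2<1$ \cite{CBA}, and in $\cW^{2,p}$ if $\rho_p<1$ \cite{CN}. Bastin, Coron and Hayat \cite{BCH} prove input-to-state stability for $\cC^1$ boundary disturbances if $\rho_\infty<1$, and for $\cC^2$ disturbances if $\rho_2<1$. They leave the necessity of the first condition open \cite[Remark~2.6]{BCH}. In the range $\rho_2<1<\rho_\infty$, these results thus ask for two derivatives of the data.

The work closest to ours is that of Coron and Nguyen \cite{CN}. They construct particular systems with $\rho_2<1<\rho_\infty$ that are not exponentially stable in $\cC^1$. The idea that state-dependent delays separate the paths and remove the cancellations is theirs. Their conclusion is the failure of a decay estimate. We continue to the breakdown of the solution, and we measure the regularity at which it can occur.

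Examples of gradient blow-up under boundary feedback appear in \cite{Large}, a study of data whose gradients need not be small. For stabilization beyond small classical solutions, see \cite{CEGGP,BCH2}. Recent work on filters in the loop, such as \cite{dC,MBA}, concerns linear systems.

\subsection{Contribution}

Suppose that $\rho_2(H)<1$ and that the linearized loop is stable. Let $N$ be the largest number of nonzero entries in a row of $H$.
\begin{itemize}
\item If $\rho_p(H)<1$ and $s>1+1/p$, small data and small errors create no shock, and a DSS estimate holds in the Lipschitz norm (Theorem~\ref{thm:pos}). In particular, $s=3/2$ is always enough.
\item If $\rho_\infty(H)>N^{s-1}$, arbitrarily small errors create a shock from the zero state (Theorem~\ref{thm:neg}). This requires genuine nonlinearity and a condition on the actuation, which holds when $F$ is invertible.
\item The two bounds coincide for multiples of Hadamard matrices, and more generally of weighing matrices. Hence $3/2$ cannot be lowered (Corollary~\ref{cor:crit}).
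\item For $s=1$, the error need not be chosen by an adversary. Under the conditions of Theorem~\ref{thm:quant}, which include Diophantine transit times, every sufficiently fine rounding quantizer creates a shock from some small smooth initial state.
\end{itemize}
All results concern the class \eqref{eq:sys}, whose components interact only at the boundary. To our knowledge, neither the threshold nor the formation of shocks under these conditions was known.

\section{Refined Problem Formulation}

\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis, and $\tau^0:=(\tau_1(0),\dots,\tau_n(0))$. For integer vectors, $|k|:=\sum_j|k_j|$, and $k\le k'$ is meant componentwise. A vector $\tau$ is \emph{Diophantine} if $|k\cdot\tau|\ge c|k|^{-C}$ for some $c,C>0$ and all $k\in\mathbb Z^n\setminus\{0\}$. Almost every vector is Diophantine. The positive constants $c,C$ may change from line to line.

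Each statement specifies which of the following assumptions it uses.
\begin{itemize}
\item[\bf(A1)] $\rho_2(H)<1$.
\item[\bf(A2)] $\det\big[I-\big(H+(1+\zeta/\alpha)^{-s}F\big)\diag(\me^{-\zeta\tau^0_i})\big]\ne0$ whenever $\operatorname{Re}\zeta\ge0$.
\item[\bf(A3)] $\lambda_i'(0)\neq0$ for every $i$.
\item[\bf(A4)] Either $F$ is invertible, or $F$ has no zero row and $\tau^0$ is Diophantine.
\end{itemize}
Assumption (A2) is the spectral stability of the linearized loop, and (A3) is genuine nonlinearity. The second case of (A4) allows a single scalar actuator.

\begin{rem}\label{rem:TPT}
The matrix inequalities of \cite[Theorem~2]{TPT} imply (A1). They include $(H+F)^\top D^2(H+F)\le\nu^2D^2$ and, as a diagonal block,
\[
(\me^{-\mu}-\nu^2)D^2+(H+F)^\top D^2(H+F)-H^\top D^2H>0 .
\]
Together these give $H^\top D^2H<\me^{-\mu}D^2$. Conversely, under (A1) the inequalities are feasible for all small $K$ \cite[Remark~8]{TPT}.
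\end{rem}

Define matrices $\Xi_k$, $k\in\N^n$, by $(H\diag(\xi))^m=\sum_{|k|=m}\Xi_k\,\xi^k$ for $\xi\in\mathbb C^n$. If $\|DHD^{-1}\|_2=\nu$, integration over the torus $|\xi_1|=\dots=|\xi_n|=1$ gives
\begin{equation}\label{eq:Xi}
\|D\,\Xi_kD^{-1}\|_2\le\nu^{|k|}.
\end{equation}
Thus $\sum_k\|\Xi_k\|_2<\infty$ under (A1). This is the cancellation mentioned above.

\subsection{DSS without Shocks}

Let $\|\cdot\|_{(1)}$ be the norm of $\cW^{1,\infty}$. For $1<s\le2$, let $\|\cdot\|_{(s)}$ be the norm of the H\"older space $\cC^{1,s-1}$. An initial state is \emph{admissible} if $\|X^0\|_{(s)}<\infty$ and $X^0(0)=HX^0(1)$. When $s>1$, the function $(\lambda_i(X^0_i)\partial_zX_i^0)_i$ must satisfy the same boundary relation. A solution is \emph{regular} on a time interval if it is Lipschitz in $(z,t)$ over each compact subinterval.

\begin{defn}
The loop \eqref{eq:sys}--\eqref{eq:cont} is \emph{shock-free DSS} if there are $\eps,a,C>0$ with the following property. If $X^0$ is admissible and $\|X^0\|_{(s)}+\|d\|_\infty\le\eps$, then the solution is regular on $[0,\infty)$ and
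\begin{equation}\label{eq:DSS}
\|X(\cdot,t)\|_{(1)}\le C\big(\me^{-at}\|X^0\|_{(s)}+\|d_{[0,t]}\|_\infty\big),\qquad t\ge0 .
\end{equation}
\end{defn}

\subsection{Regularity Provided by the Filter}

The following standard facts say that the filter gains $s$ derivatives and no more. They are proved in Appendix~\ref{app:filter}.

\begin{lem}\label{lem:filter}
(a) Let $0<a<\alpha$. Let $\cE>0$ be nonincreasing, with $\me^{at}\cE(t)$ nondecreasing. If $|y|\le\cE$, then $\eta=G_s*y$ satisfies $|\eta|+|\dot\eta|\le C\cE$. For $s>1$, it also satisfies
\begin{equation}\label{eq:holder}
|\dot\eta(t')-\dot\eta(t)|\le C\,\cE(t)\min\{1,t'-t\}^{s-1},\qquad t<t'.
\end{equation}
(b) Let $s<2$, and let $\eta\in\cC^2(\R)$ vanish for $t\le0$, with $\|\eta\|_{\cC^2}<\infty$. Then $\eta=G_s*y$ for a function $y$ which vanishes for $t\le0$ and satisfies $\|y\|_\infty\le C\|\eta\|_\infty^{1-s/2}\|\eta\|_{\cC^2}^{s/2}$.
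\end{lem}

\section{Existence of Solutions}\label{sec:exist}

Put $W(t):=X(0,t)$ and $Y(t):=X(1,t)$. Besides the closed loop, we use the \emph{driven system}. It consists of the equations in \eqref{eq:pde} and the boundary condition
\begin{equation}\label{eq:driven}
W(t)=HY(t)+g(t),\qquad t\in\R,
\end{equation}
where $g$ is locally Lipschitz, and both $g$ and $X$ vanish for $t$ near $-\infty$.

\begin{prop}\label{prop:exist}
The driven system has a unique maximal regular solution. So does the closed loop for each admissible $X^0$, also when \eqref{eq:out} is replaced by $y=q(Y)$ with $q$ Borel and $q(x)-x$ bounded. If the maximal time $T^*$ is finite, then $X$ is bounded and $\|\partial_zX(\cdot,t)\|_\infty\to\infty$ as $t\to T^*$.
\end{prop}

\begin{proof}
Each component of a regular solution is constant along its characteristics, which are straight lines that do not meet. Suppose that the solution is known up to $t_0$, and let $M$ bound $\|X(\cdot,t_0)\|_{(1)}$ and the past values of $y$. The characteristics issued at time $t_0$ do not meet for a time $c/(1+M)$. On that interval they determine $Y$, hence $y$, $\eta$ and $W$. By Lemma~\ref{lem:filter}(a), the Lipschitz constant of $W$ is at most $C(1+M)$. The characteristics issued from $z=0$ therefore do not meet for a similar time. This gives a unique extension.

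The supremum of $|Y|$ up to $t+\tl$ is bounded by a constant times the supremum of $|X|$ up to $t$. Hence $X$ and $y$ stay bounded on bounded intervals. The extension times can thus tend to zero only if $\|\partial_zX\|_\infty\to\infty$. The driven system is treated in the same way, with $g$ in place of $F\eta$.
\end{proof}

When $T^*<\infty$, we say that the solution \emph{develops a shock}. The characteristic of $X_i$ that enters at time $t$ leaves at time $\theta_i(t):=t+\tau_i(W_i(t))$. As long as the solution is regular,
\begin{equation}\label{eq:char}
Y_i\circ\theta_i=W_i,\qquad \theta_i^{-1}(t)=t-\tau_i(Y_i(t)),\qquad
\dot Y_i\circ\theta_i=\frac{\dot W_i}{1+\tau_i'(W_i)\dot W_i}.
\end{equation}
Since $\theta_i^{-1}$ is increasing and Lipschitz, the denominator is positive at every point where $W_i$ is differentiable, and the last identity holds at every such point.

A small admissible initial state can be regarded as a past input. Define $W_i(-z\tau_i(X_i^0(z))):=X_i^0(z)$ for $z\in[0,1]$. Extend $W$ to $(-\infty,0]$ so that it vanishes before $-2\tu$ and $\|W\|_{(s)}\le C\|X^0\|_{(s)}$. Define $Y$ by \eqref{eq:char}, and put $g:=W-HY$ for $t\le0$. On this half-line $\|g\|_{(s)}\le C\|X^0\|_{(s)}$. Admissibility means that $g(0)=0$, and that $\dot g(0)=0$ if $s>1$. The closed-loop solution then solves the driven system, with $g=F\eta$ for $t\ge0$.

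The next lemma bounds the amplitude however steep the solution becomes. It is proved in Appendix~\ref{app:amp}.

\begin{lem}\label{lem:amp}
Assume (A1) and (A3). If $\|g\|_\infty$ is small enough, the solution of the driven system satisfies $|X|\le C\|g\|_\infty^{2/3}$ for all $t<T^*$.
\end{lem}

\section{Closed Loop and Stability Analysis}

\subsection{Main Results}

\begin{thm}\label{thm:pos}
Assume (A1) and (A2). Suppose that $\rho_\infty(H)<1$, or that $\rho_p(H)<1$ for some $p\in(1,\infty)$ with $s>1+1/p$. Then the loop is shock-free DSS.
\end{thm}

\begin{thm}\label{thm:neg}
Assume (A1), (A3) and (A4). Let $N\ge1$ be the largest number of nonzero entries in a row of $H$, and suppose that
\begin{equation}\label{eq:neg}
\rho_\infty(H)>N^{s-1}.
\end{equation}
Then, for every $\eps>0$, there is a disturbance with $\|d\|_\infty\le\eps$ for which the closed-loop solution with $X^0=0$ develops a shock, and satisfies $|X|\le\eps$ until then.
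\end{thm}

\begin{cor}\label{cor:crit}
Assume (A1), and (A2) for the order $s$ under consideration.
\begin{itemize}
\item[(i)] If $s\ge3/2$, the loop is shock-free DSS.
\item[(ii)] Assume also (A3) and (A4), and let $s=1$. The loop is shock-free DSS if $\rho_\infty(H)<1$, and it is not if $\rho_\infty(H)>1$.
\item[(iii)] Assume also (A3) and (A4). Let $H=hU$, where $U$ has entries in $\{0,\pm1\}$, $UU^\top=NI$, and $1/N<h<1/\sqrt N$. Put
\[
s^*:=2+\frac{\log h}{\log N}\in\Big(1,\frac32\Big).
\]
The loop is shock-free DSS if $s>s^*$, and it is not if $s<s^*$.
\end{itemize}
\end{cor}

\begin{proof}
By continuity of $p\mapsto\|DHD^{-1}\|_p$, (A1) gives $\rho_p(H)<1$ for some $p>2$. This proves (i), and (ii) is immediate. In (iii), we have $\|H\|_2=h\sqrt N$ and $\|H\|_\infty=\rho_\infty(H)=hN=N^{s^*-1}$. Thus \eqref{eq:neg} holds for $s<s^*$. The Riesz--Thorin theorem gives $\|H\|_p\le N^{s^*-1-1/p}$ for $p\ge2$. For $s>s^*$, we take $s^*-1<1/p<\min\{s-1,1/2\}$.
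\end{proof}

The example in Section~\ref{sec:ex} satisfies the assumptions of (iii) for all $s\in[1,2]$, with any prescribed $s^*\in(1,3/2)$. So the number $3/2$ in (i) is optimal.

\begin{rem}
Condition \eqref{eq:neg} involves neither $\alpha$ nor the size of $K$. Lowering the bandwidth or the gain does not prevent the shock.
\end{rem}

\begin{rem}
The inputs $g$ constructed for Theorem~\ref{thm:neg} are smooth and small in $\cC^1$. Taking $F=I$ and $s=1$, we find that $\rho_\infty(H)\le1$ is necessary for the $\cC^1$ input-to-state stability of \cite{BCH}, within the class \eqref{eq:pde} and under (A1) and (A3).
\end{rem}

We prove Theorem~\ref{thm:pos} in the next three subsections. We use the extension to negative times from Section~\ref{sec:exist}, and the weight
\[
\cE(t):=\me^{-at}\|X^0\|_{(s)}+\|d\|_\infty .
\]
Three small constants are chosen in the order $\mu$, $a<\min\{\mu,\alpha\}$, $\gamma$. We assume that the solution exists up to some $T\ge0$, that $\dot W$ is H\"older continuous of exponent $s-1$ if $s>1$, and that
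\begin{equation}\label{eq:boot}
|W|+|\dot W|\le\gamma\quad\text{on }(-\infty,T].
\end{equation}
The constants below do not depend on $T$.

\subsection{Estimate of the Amplitude}

Let $(\cT W)_i(t):=W_i(t-\tau_i^0)$. By \eqref{eq:char},
\begin{equation}\label{eq:omega}
Y=\cT W+\omega,\qquad |\omega(t)|\le C\|\dot W\|_\infty|Y(t)|.
\end{equation}
The function $g^0:=g-FG_s*Y$ depends only on $d$ and on negative times, and $|g^0|\le C\cE$. Equation \eqref{eq:driven} becomes
\begin{equation}\label{eq:lin}
\big(I-(H+FG_s*)\cT\big)W=(H+FG_s*)\,\omega+g^0 .
\end{equation}
By \eqref{eq:Xi}, the inverse of $I-H\cT$ is convolution with $\sum_k\Xi_k\delta_{k\cdot\tau^0}$, a measure with an exponential moment. The operator on the left of \eqref{eq:lin} thus equals $(I-H\cT)(I-\Psi*)$, where $\Psi$ is an integrable function with an exponential moment. By (A2) and the Riemann--Lebesgue lemma, $\det(I-\widehat\Psi(\zeta))\neq0$ for $\operatorname{Re}\zeta\ge-a$, if $a$ is small.

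The Paley--Wiener theorem \cite[Chapter~2, Theorem~4.1]{GLS} states that if $\Phi\in\cL^1(\R_+)$ and $\det(I-\widehat\Phi)$ has no zero in the closed right half-plane, then $(I-\Phi*)^{-1}-I$ has a kernel in $\cL^1(\R_+)$. We apply it to $\Phi=\me^{at}\Psi$. The operator in \eqref{eq:lin} then has a causal inverse which is bounded for the norm $\sup_{t\le T}|\cdot|/\cE$. In this norm, $\omega$ is at most $C\gamma$ times $W$. For small $\gamma$ we obtain
\begin{equation}\label{eq:ampl}
|W|+|Y|\le C\cE\quad\text{on }(-\infty,T].
\end{equation}
Lemma~\ref{lem:filter}(a) now gives $|\dot g|\le C\cE$. If $s>1$, then $\dot g$ also satisfies \eqref{eq:holder} on $(-\infty,T]$, because both one-sided derivatives of $g$ vanish at $0$.

\subsection{Estimate of the Slope}

Suppose that $\|DHD^{-1}\|_p=\nu<1$ with $p<\infty$, and choose $\beta\in(1/p,s-1)$. For a scalar function $f$, put
\[
\|f\|_T^p:=\int_{-\infty}^T\me^{\mu p(t-T)}\left(|f(t)|^p+\int_t^T\frac{|f(t')-f(t)|^p}{(t'-t)^{1+\beta p}}\,dt'\right)dt .
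\]
For a vector function, put $\|f\|_T^p:=\sum_iD_{ii}^p\|f_i\|_T^p$. Then $\|Hf\|_T\le\nu\|f\|_T$. Since $\beta<s-1$ and $a<\mu$, the number $\|\dot W\|_T$ is finite and $\|\dot g\|_T\le C\cE(T)$.

Let $R_i:=\dot W_i/(1+\tau_i'(W_i)\dot W_i)$, so that $\dot Y_i\circ\theta_i=R_i$. We have $|\dot\theta_i-1|\le C\gamma$ and $t\le\theta_i(t)\le t+\tu$. Changing both variables of integration by $\theta_i$ gives
\[
\|\dot Y_i\|_T\le(1+C\gamma)\,\me^{\mu\tu}\,\|R_i\|_T .
\]
By \eqref{eq:boot}, $|R_i|\le(1+C\gamma)|\dot W_i|$ and
\[
|R_i(t')-R_i(t)|\le(1+C\gamma)|\dot W_i(t')-\dot W_i(t)|+C\gamma|\dot W_i(t)|\min\{1,t'-t\}.
\]
The integral $\int_0^\infty\min\{1,h\}^ph^{-1-\beta p}\,dh$ is finite. Minkowski's inequality therefore yields $\|R_i\|_T\le(1+C\gamma)\|\dot W_i\|_T$. Differentiating \eqref{eq:driven}, we arrive at
\[
\|\dot W\|_T\le\nu(1+C\gamma)\,\me^{\mu\tu}\,\|\dot W\|_T+C\cE(T).
\]
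We choose $\mu$ with $\nu\me^{\mu\tu}<1$. For small $\gamma$, it follows that $\|\dot W\|_T\le C\cE(T)$. Since $\beta p>1$, the space $\cW^{\beta,p}(T-1,T)$ embeds continuously in $\cC^0$ \cite[Theorem~8.2]{DPV}. The argument applies to all earlier times as well, so
\begin{equation}\label{eq:slope}
|\dot W|\le C\cE\quad\text{on }(-\infty,T].
\end{equation}
If $\rho_\infty(H)<1$, the same steps give \eqref{eq:slope} almost everywhere, with the norm $\max_i\operatorname{ess\,sup}_{t\le T}D_{ii}\me^{\mu(t-T)}|f_i(t)|$.

\subsection{Obtaining the DSS Estimate}

Let $\|X^0\|_{(s)}+\|d\|_\infty\le\eps$. For small $\eps$, \eqref{eq:boot} holds with $T=0$. If it holds up to $T$, then $|W|+|\dot W|\le C\eps$ up to $T$, by \eqref{eq:ampl} and \eqref{eq:slope}. Formulas \eqref{eq:char}, \eqref{eq:cont} and \eqref{eq:bc} extend $Y$, $\eta$ and $W$ up to $T+\tl$, with the same regularity and with $|W|+|\dot W|\le C'\eps\le\gamma$. The characteristics then do not meet, and
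\[
X_i\big(z,\,t+z\tau_i(W_i(t))\big)=W_i(t)
\]
defines a regular solution. By induction, it is global and satisfies $\|X(\cdot,t)\|_{(1)}\le C\cE(t)$. By causality we may replace $d$ by $d_{[0,t]}$, which gives \eqref{eq:DSS}. Theorem~\ref{thm:pos} is proved.

\section{Formation of Shocks}

We follow the characteristics backwards from one boundary point, which produces a tree. A slowly varying input moves the leaves of this tree apart. A second input then prescribes the slope at the leaves without moving the tree.

\subsection{Trees of Characteristics}

Fix an index $i_0$ and a time $t^*$. For a word $w=w_1\cdots w_m$ in the letters $1,\dots,n$, let $|w|:=m$ and $\ell(w):=w_m$, with $\ell(\emptyset):=i_0$. The \emph{type} $k(w)\in\N^n$ counts the occurrences of each letter. Put
\[
H_w:=H_{i_0w_1}H_{w_1w_2}\cdots H_{w_{m-1}w_m},\qquad H_\emptyset:=1 .
\]
From now on we consider only words with $H_w\neq0$, also in sums over the children $wj$ of $w$. There are at most $N^m$ such words of length $m$.

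A \emph{tree} for the input $g$ is a family of real numbers $(t_w,x_w)$ such that $t_\emptyset=t^*$, $x_w=0$ for all long words, and
\begin{equation}\label{eq:tree}
t_w=t_{wj}+\tau_j(x_{wj}),\qquad x_w=\sum_jH_{\ell(w)j}\,x_{wj}+g_{\ell(w)}(t_w).
\end{equation}
We put $c_w:=\tau_{\ell(w)}'(x_w)$ and $\phi_w(P):=P/(1+c_wP)$.

\begin{lem}\label{lem:tree}
Let $(t_w,x_w)$ be a tree for $g$, with $g_{\ell(w)}$ differentiable at $t_w$ for every $w$. Suppose that the driven solution has $T^*>t^*+2\tu$. Then $W_{\ell(w)}(t_w)=x_w$. The slopes $P_w:=\dot W_{\ell(w)}(t_w)$ exist, vanish for long words, and satisfy
\begin{equation}\label{eq:ricc}
1+c_wP_w>0,\qquad P_w=\sum_jH_{\ell(w)j}\,\phi_{wj}(P_{wj})+\pi_w ,
\end{equation}
where $\pi_w:=\dot g_{\ell(w)}(t_w)$.
\end{lem}

\begin{proof}
Since $t_w\le t^*-|w|\tl$, the function $W$ vanishes near $t_w$ for long words. Suppose that the assertions hold for the children of $w$. Then $\theta_j(t_{wj})=t_w$. By \eqref{eq:char}, $Y_j(t_w)=x_{wj}$ and $\dot Y_j(t_w)=\phi_{wj}(P_{wj})$. Now \eqref{eq:driven} gives the value and the slope at $t_w$. The inequality is the positivity of the denominator in \eqref{eq:char}.
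\end{proof}

The map $\phi_w$ amplifies slopes of one sign and damps those of the other, so the growth of the slopes could conceivably saturate before a shock forms. The next lemma excludes this. It uses the parallel sum of two numbers, whose superadditivity is classical \cite{AD}.

\begin{lem}\label{lem:harm}
Let $L\ge1$. Fix numbers $c_w$ for $|w|\le L$, with $c_\emptyset\ne0$, numbers $\pi_w$ for $|w|<L$, and numbers $P_w^-\le P_w^+$ for $|w|=L$. Suppose that, for every choice of $P_w\in\{P_w^-,P_w^+\}$ at length $L$, the recursion in \eqref{eq:ricc} gives $1+c_wP_w>0$ for all $|w|\le L$. Then this also holds for the solution $P^0$ started from the midpoints $(P_w^-+P_w^+)/2$. If moreover $|c_wP^0_w|\le1/L$ for all $|w|\le L$, then
\begin{equation}\label{eq:harm}
\sum_{|w|=L}|H_w|\,(P_w^+-P_w^-)\le\frac{60}{|c_\emptyset|}.
\end{equation}
\end{lem}

\begin{proof}
Let $I_w$ be the convex hull of the values taken by $P_w$. It lies in the interval $\{1+c_wP>0\}$, where $\phi_w$ is increasing. The choices below different children are independent, so
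\[
I_w=\pi_w+\sum_jH_{\ell(w)j}\,\phi_{wj}(I_{wj}).
\]
By induction $P_w^0\in I_w$, which proves the first assertion.

To an interval $[P^0-a_-,P^0+a_+]$ with marked point $P^0$, assign the size
\[
\frac{a_-a_+}{a_-+a_+}=\min_{0\le\xi\le1}\big(\xi^2a_-+(1-\xi)^2a_+\big),
\]
which is zero if $a_-a_+=0$. Multiplying an interval by $h\in\R$ multiplies its size by $|h|$. The formula on the right shows that the size of a sum of intervals is at least the sum of their sizes. For $\phi(P)=P/(1+cP)$, we have
\[
\frac1{\phi(P)-\phi(P^0)}=\frac{(1+cP^0)^2}{P-P^0}+c(1+cP^0).
\]
Subtracting this identity at the two endpoints shows that $\phi$ multiplies $1/a_-+1/a_+$ by $(1+cP^0)^2$. Thus $\phi$ divides the size by exactly this factor, however long the interval is.

Let $m_w$ be the size of $I_w$, marked at $P_w^0$. We have shown that
\[
m_w\ge(1+1/L)^{-2}\sum_j|H_{\ell(w)j}|\,m_{wj}.
\]
At length $L$, $m_w=(P_w^+-P_w^-)/4$. At the root, $1+c_\emptyset P>0$ on $I_\emptyset$, so
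\[
m_\emptyset\le\min\{a_-,a_+\}\le\frac{1+c_\emptyset P^0_\emptyset}{|c_\emptyset|}\le\frac2{|c_\emptyset|}.
\]
Since $8\me^2<60$, \eqref{eq:harm} follows.
\end{proof}

\subsection{Inputs Made of Plateaus}\label{sec:plateau}

Assume (A1), and let $\tau^0$ be Diophantine. We can fix $b>n$ such that, for all large integers $J$, the number $r:=J^{-b}$ satisfies
\begin{equation}\label{eq:sep}
|(k-k')\cdot\tau^0|\ge8r\qquad\text{for }k\ne k'\text{ in }\N^n\text{ with }|k|\le J .
\end{equation}
Indeed, the left side exceeds $1$ unless $|k'|\le CJ$. Let $\chi$ be smooth, supported in $(-2,2)$, equal to $1$ on $[-1,1]$, and with values in $[0,1)$ elsewhere. Put $T_k:=t^*-k\cdot\tau^0$. Given vectors $v_k\in\R^n$ with $|v_k|\le C\sigma$, and $v_k=0$ for $|k|>J$, define
\begin{equation}\label{eq:plateau}
g(t):=\sum_kv_k\,\chi\Big(\frac{t-T_k}{r}\Big),\qquad x(k):=\sum_{l\in\N^n}\Xi_l\,v_{k+l}.
\end{equation}
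Then $x_i(k)=\sum_jH_{ij}x_j(k+e_j)+(v_k)_i$, and $|x(k)|\le C\sigma$ by \eqref{eq:Xi}. Note that $x(k)$ depends on $v_{k'}$ only if $k\le k'$. Set
\begin{equation}\label{eq:times}
x_w:=x_{\ell(w)}(k(w)),\qquad t_w:=t^*-\sum_{m=1}^{|w|}\tau_{w_m}(x_{w_1\cdots w_m}).
\end{equation}
We have $|t_w-T_{k(w)}|\le CJ\sigma$ for every word. In both applications, $CJ\sigma\le r/2$. By \eqref{eq:sep}, $g$ then equals $v_{k(w)}$ within distance $r/2$ of $t_w$. Hence \eqref{eq:times} is a tree for $g$, with $\pi_w=0$. Two words of different types, one of which has length at most $J$, have times at least $7r$ apart.

\subsection{Proof of Theorem~\ref{thm:neg}}

Write $\rho:=\rho_\infty(H)$. The Cauchy--Schwarz inequality gives $\rho\le\sqrt N\rho_2(H)$, so \eqref{eq:neg} forces $N\ge2$ and $s<3/2$. In Steps 1--3 we assume the second case of (A4). The range of $F$ then contains a vector $f$ with no zero entry. Choose $\vartheta\in(0,1)$ with $(N/\vartheta)^{s-1}<\rho$. For a large integer $L$, put
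\[
J:=L,\qquad\sigma:=\vartheta^L,\qquad t^*:=L\tu+1 .
\]
Some row sum of $|H|^L$ is at least $\rho^L$. We can thus choose $i_0$ with $\sum_{|w|=L}|H_w|\ge\rho^L$.

\smallskip
\emph{Step 1: Separating the leaves.} We average over parameters, as in the transversality method of fractal geometry \cite{PS}. In \eqref{eq:plateau}, take $v_k=\xi_kf$ for $|k|\le L$, where the $\xi_k$ are independent and uniform on $[0,\sigma]$.

Let $w\neq w'$ have length $L$ and differ for the first time at position $m$. Put $k:=k(w_1\cdots w_m)$. In the difference $t_{w'}-t_w$, the first $m-1$ terms of \eqref{eq:times} cancel. The remaining prefixes have length at least $m$, and $w_1\cdots w_m$ is the only one whose type is $\le k$. Therefore
\[
\frac{\partial(t_{w'}-t_w)}{\partial\xi_k}=\tau_{w_m}'(x_{w_1\cdots w_m})\,f_{w_m}.
\]
By (A3), this derivative is bounded away from zero. Conditioning on the other variables gives
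\[
\mathbb P(|t_w-t_{w'}|\le2\delta)\le C_1\delta/\sigma .
\]
Take $\delta:=\sigma N^{-L}/(2C_1)$. Let $\cG$ be the set of words of length $L$ whose time is at distance more than $2\delta$ from the time of every other word. Words of other lengths are at distance at least $7r>2\delta$. So each word of length $L$ belongs to $\cG$ with probability at least $1/2$. We fix values of the $\xi_k$ for which
\begin{equation}\label{eq:good}
\sum_{w\in\cG}|H_w|\ge\rho^L/2 .
\end{equation}

\emph{Step 2: Prescribing the slopes.} Let $\psi$ be smooth and supported in $(-1,1)$, with $\psi(0)=0$ and $\psi'(0)=1$. For $\kappa>0$ and signs $\epsilon_w=\pm1$, put
\[
\widetilde g(t):=g(t)+\kappa\delta f\sum_{w\in\cG}\epsilon_w\,\psi\Big(\frac{t-t_w}{\delta}\Big).
\]
The added terms have disjoint supports and vanish at all times of the tree. So \eqref{eq:times} is also a tree for $\widetilde g$. Now $\pi_w=\kappa\epsilon_wf_{\ell(w)}$ on $\cG$, and $\pi_w=0$ elsewhere.

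Suppose that $T^*>t^*+2\tu$ for every choice of signs. By Lemma~\ref{lem:tree}, $P_w=0$ for $|w|>L$ and $P_w=\pi_w$ for $|w|=L$. Lemma~\ref{lem:harm} applies with $P^0=0$. Together with \eqref{eq:good}, it gives
\[
\kappa\rho^L\min_j|f_j|\le60/|c_\emptyset| .
\]
By (A3), this is false for $\kappa:=C_2\rho^{-L}$ with a large constant $C_2$. We fix signs for which the driven solution develops a shock.

\smallskip
\emph{Step 3: Recovering the disturbance.} The input $\widetilde g$ vanishes for $t\le0$. We can write $g=F\eta^1$ and $\widetilde g-g=F\eta^2$, where
\[
\|\eta^1\|_{\cC^2}\le C\sigma r^{-2},\qquad\|\eta^2\|_\infty\le C\kappa\delta,\qquad\|\eta^2\|_{\cC^2}\le C\kappa/\delta .
\]
By Lemma~\ref{lem:filter}(b), $\eta^1+\eta^2=G_s*y^*$ with
\[
\|y^*\|_\infty\le C\sigma r^{-2}+C\kappa\delta^{1-s}\le CL^{2b}\vartheta^L+C\big((N/\vartheta)^{s-1}/\rho\big)^L .
\]
This tends to zero as $L\to\infty$. So does $\|\widetilde g\|_\infty$, and hence $\sup|X|$, by Lemma~\ref{lem:amp}. Put $d:=y^*-Y$ on $[0,T^*)$ and $d:=0$ afterwards. The driven solution is then the closed-loop solution for this disturbance, and $\|d\|_\infty\to0$.

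\smallskip
\emph{Step 4: Invertible $F$.} By (A3), there are arbitrarily small $\bar X\in\R^n$ for which $(\tau_i(\bar X_i))_i$ is Diophantine. Let $W$ be $\bar X$ times a fixed smooth function which passes from $0$ to $1$ on $[0,1]$. Define $Y$ by \eqref{eq:char}, and put $\eta^0:=F^{-1}(W-HY)$. Then $\|\eta^0\|_{\cC^2}\le C|\bar X|$, and the input $F\eta^0$ brings the state to the constant $\bar X$ by the time $1+\tu$.

From that time on, $X-\bar X$ obeys a system of the same form, which satisfies the second case of (A4). We add to $F\eta^0$ the input given by Steps 1 and 2 for that system, delayed by $1+\tu$. Step 3 applies with the additional term $C|\bar X|$ in the bounds for $y^*$ and $\widetilde g$. Choosing first $\bar X$ small and then $L$ large completes the proof. \hfill$\Box$

\section{Quantized Control}

\subsection{Description of the Quantizer}

Let $q$ round each coordinate to a nearest multiple of $\Delta>0$, with any fixed rule for ties. We replace \eqref{eq:out} by
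\begin{equation}\label{eq:quant}
y(t)=q(X(1,t)).
\end{equation}
The error $d=q(Y)-Y$ is at most $\sqrt n\,\Delta/2$. Under the assumptions of Theorem~\ref{thm:pos}, and for small $\|X^0\|_{(s)}+\Delta$, the solution is therefore global and
\[
\|X(\cdot,t)\|_{(1)}\le C(\me^{-at}\|X^0\|_{(s)}+\Delta).
\]
In particular, only finitely many values of $q$ are used. This is a nonlinear counterpart of \cite[Theorem~3]{TPT}, and under (A1) and (A2) it holds whenever $s\ge3/2$.

\subsection{Shocks with Quantized Control}

Theorem~\ref{thm:neg} says nothing about \eqref{eq:quant}, because the error is now dictated by the state. Shocks occur nevertheless.

\begin{thm}\label{thm:quant}
Let $s=1$ and $F\neq0$. Assume that (A3) holds, that $\tau^0$ is Diophantine, that $H$ has no zero entry, and that $\|H\|_2<1<\rho_\infty(H)$. For each $m\in\N$ there is a constant $C_m$ with the following property. For every sufficiently small $\Delta>0$, there is $X^0\in\cC_c^\infty((0,1);\R^n)$ with
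\[
\|X^0\|_{\cC^m}\le\Delta\,|\log\Delta|^{C_m}
\]
for which the solution of \eqref{eq:pde}, \eqref{eq:bc}, \eqref{eq:cont}, \eqref{eq:quant} develops a shock. Until then, $|X_i|\le\Delta$ for all $i$.
\end{thm}

For $m\ge2$, the same initial state gives a global solution if the control is switched off, by Theorem~\ref{thm:pos} with $K=0$ and $s=2$. The shock is thus caused by the quantized feedback. The idea of the proof is to hold one output at a threshold of the quantizer. A very small smooth change of $X^0$ then decides at which leaves the quantizer fires.

\begin{proof}
Write $\rho:=\rho_\infty(H)$ and $\nu:=\|H\|_2$. Choose $j_0$ with $f:=Fe_{j_0}\ne0$, and put
\[
L:=\lceil2|\log\Delta|/\log\rho\rceil,\qquad J:=\lceil(L+4)\tu/\tl\rceil,\qquad r:=J^{-b}.
\]
The matrix $|H|$ has a positive left eigenvector for the eigenvalue $\rho$, and there are at most $(L+1)^n$ types of length $L$. Hence there are $i_0$ and $k^*$, with $|k^*|=L$, such that the set $\cG$ of words of type $k^*$ satisfies
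\begin{equation}\label{eq:mass}
\sum_{w\in\cG}|H_w|\,|f_{\ell(w)}|\ge c\,\rho^L(L+1)^{-n}\ge c\,\Delta^{-2}(L+1)^{-n}.
\end{equation}
Since $b>n$, we can choose $t^*$ so that $T_{k^*}\in[\tl/3,2\tl/3]$ and $|T_k|\ge4r$ for all $k\in\N^n$. Note that $|k|>J$ implies $T_k<-3\tu$. We work up to the time $t^*+2\tu$.

\smallskip
\emph{Step 1: A reference solution.} Call a pair $(k,j)$ \emph{initial} if $k_j\ge1$ and $T_k<0<T_{k-e_j}$. In \eqref{eq:plateau}, take $(v_k)_j=0$ unless $(k,j)$ is initial. Give the initial pair $(k^*+e_{j_0},j_0)$ the value $\Delta/2$, and give the other initial pairs values in $[0,\Delta^2]$. Section~\ref{sec:plateau} applies with $\sigma=\Delta$.

The input $g$ is supported in $t<0$, and $Y=0$ for $t\le0$. Thus $g$ merely encodes a smooth, compactly supported initial state, whose $\cC^m$ norm is $O(\Delta r^{-m})$. By Theorem~\ref{thm:pos} with $K=0$ and $s=2$, the driven solution is global and $|W|+|\dot W|\le C\Delta r^{-2}$. By \eqref{eq:omega},
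\[
W(t)=\sum_l\Xi_l\,(g+H\omega)(t-l\cdot\tau^0),\qquad|\omega|\le C\Delta^2r^{-4}.
\]
Let $0\le t\le t^*+2\tu$. By \eqref{eq:sep}, the plateau of height $\Delta/2$ contributes to at most one term of this sum, and that term has $l\neq0$. So \eqref{eq:Xi} gives, for small $\Delta$,
\begin{equation}\label{eq:dead}
|W(t)|\le\nu\Delta/2+C\Delta^2r^{-4}\le(1+\nu)\Delta/4<\Delta/2 .
\end{equation}
All outputs therefore stay strictly between the thresholds $\pm\Delta/2$, with one exception. Namely, $Y_{j_0}=\Delta/2$ on an interval $I$ of length $2r$, whose center is $T_{k^*}+O(\Delta)$. The times $t_w$, $w\in\cG$, lie in the interior of $I$.

\smallskip
\emph{Step 2: Separating the leaves.} Let $w\ne w'$ belong to $\cG$, and let $k^0$ be the type of their longest common prefix. After this prefix, $w$ has a maximal run of $M_0\ge1$ copies of a letter $j$, and $w'$ has a letter $j'\neq j$. There is $M>M_0$ such that $(k^0+Me_j,j)$ is initial. This pair differs from $(k^*+e_{j_0},j_0)$, because $k^*\ge k^0+e_{j'}$. Let $\xi$ be its value.

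Beyond the common prefix, the only prefixes of $w$ or $w'$ with type $\le k^0+Me_j$ are the $M_0$ prefixes of $w$ that end in the run. Since $(\Xi_{le_j})_{jj}=H_{jj}^l$, we get
\[
\frac{\partial(t_{w'}-t_w)}{\partial\xi}=H_{jj}^{M-M_0}\sum_{l=0}^{M_0-1}H_{jj}^l\,\big(\tau_j'(0)+O(\Delta)\big).
\]
As $0<|H_{jj}|\le\nu$, the sum has modulus at least $|\tau_j'(0)|(1-\nu)/2-C\Delta>0$. So $t_w\ne t_{w'}$ for almost all values of the free parameters. We fix values for which the times $t_w$, $w\in\cG$, are distinct. We then fix $\delta\in(0,r/8)$ such that the intervals $[t_w-4\delta,t_w+4\delta]$, $w\in\cG$, are disjoint and contained in $I$.

\smallskip
\emph{Step 3: Adding pulses.} For $E\subset I$, let $\eta^E:=\Delta\,(G_1*\mathbf 1_E)\,e_{j_0}$. This is the state of the filter when the quantizer fires on $E$. Let $E$ consist of intervals of a small length $h$, centered at the points $t_w\pm2\delta$, $w\in\cG$.

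We claim that $g+F\eta^E$ has a tree which converges to \eqref{eq:times} as $h\to0$. Take trial times within $\delta$ of the $t_w$, for $1\le|w|\le J$. Compute the $x_w$ from the second equation in \eqref{eq:tree}, with $x_w=0$ for $|w|>J$. Then compute new times from the first equation. This map is continuous. Since $g$ is constant near each $t_w$ and $\|\eta^E\|_\infty\to0$, it converges uniformly to the constant $(t_w)$ as $h\to0$. Brouwer's theorem gives a fixed point. Longer words have times before $-2\tu$, where the input vanishes, so the claim follows. From now on, $(t_w,x_w)$ denotes this new tree.

For $S\subset\cG$, we modify $E$ into a set $E_S$. For each $w\in S$, add a very short interval around $t_w$. Shorten the two neighboring intervals so that $\int\me^{\alpha t}\mathbf 1_E\,dt$ is unchanged on each side of $t_w$. Then $\eta^{E_S}=\eta^E$ at all times of the tree. Hence the same family is a tree for $g+F\eta^{E_S}$, with
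\begin{equation}\label{eq:piS}
\pi_w=-\alpha\big(F\eta^E(t_w)\big)_{\ell(w)}+\alpha\Delta f_{\ell(w)}\mathbf 1_{w\in S}.
\end{equation}

\emph{Step 4: Making the quantizer produce the pulses.} Choose a smooth function $\psi_S$ supported in $I$, positive almost everywhere on $E_S$ and negative almost everywhere on $I\setminus E_S$. We require that $\psi_S=\dot\psi_S=0$ at every $t_w$, $w\in\cG$. Replace $Y_{j_0}$ on $I$ by $\Delta/2+h_S\psi_S$, with $h_S>0$ small, and trace the characteristics back by \eqref{eq:char}.

This changes the plateau of height $\Delta/2$ in $g_{j_0}$, and the initial state, by an arbitrarily small amount in $\cC^m$. The only words whose equation in \eqref{eq:tree} involves this plateau are $wj_0$ with $w\in\cG$. At their times $t_w-\tau_{j_0}(\Delta/2)$, the value and the slope of $g_{j_0}$ are unchanged. So the tree and \eqref{eq:piS} remain valid.

Let $\widetilde X$ be the solution of the quantized loop with the modified initial state. We consider it while it is regular, and at most up to $t^*+2\tu$. Suppose that $|\widetilde W|<\Delta/2$ on $[0,t_1]$. Then $q(\widetilde Y)=\Delta\mathbf 1_{E_S}e_{j_0}$ almost everywhere up to $t_1+\tl$, and the state of the filter is $\eta^{E_S}$. Comparison with the reference solution through \eqref{eq:char} gives
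\[
\sup_{(-\infty,t]}|\widetilde Y_j-Y_j|\le\big(1+\|\dot Y_j\|_\infty\|\tau_j'\|_\infty\big)\sup_{(-\infty,t-\tl]}|\widetilde W_j-W_j| .
\]
Iterating this inequality and \eqref{eq:driven}, we bound $|\widetilde W-W|$ up to $t_1+\tl$ by a constant, which depends on $\Delta$ but not on $h$ or $h_S$, times the uniform distance between the two inputs. For small $h$ and $h_S$, \eqref{eq:dead} then gives $|\widetilde W|<\Delta/2$ on $[0,t_1+\tl]$. By induction, $\widetilde X$ is the driven solution for the input just constructed, and $|\widetilde X_i|\le\Delta$.

\smallskip
\emph{Step 5: Conclusion.} Suppose that $T^*>t^*+2\tu$ for every $S\subset\cG$. We apply Lemma~\ref{lem:tree} with \eqref{eq:piS}. The slopes $P_w$ with $|w|>L$ do not depend on $S$, and they tend to zero as $h\to0$. For $|w|=L$, we have
\[
P_w=\alpha\Delta f_{\ell(w)}\mathbf 1_{w\in S}+o(1),
\]
where the last term does not depend on $S$. This is the setting of Lemma~\ref{lem:harm}.

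It remains to bound the midpoint solution. In the limit $h=0$, the number $c_w$ depends only on $k(w)$ and $\ell(w)$. That solution then has the form $P^0_w=Q_{\ell(w)}(k(w))$, where $Q(k)=\frac12\alpha\Delta f\,\mathbf 1_{k=k^*}$ for $|k|=L$. Since $\phi_w(P)=P+O(P^2)$, the recursion gives
\[
Q(k)=\sum_{|k+l|\le L}\Xi_l\,Q'(k+l).
\]
Here $Q'(k)=Q(k)$ for $|k|=L$, and $|Q'(k)|\le C\max_j|Q(k+e_j)|^2$ for $|k|<L$, as long as these values are small. By \eqref{eq:Xi} and downward induction on $|k|$, we get $|Q(k)|\le C\Delta$. By continuity, $|c_wP_w^0|\le C\Delta\le1/L$ for small $h$.

Now \eqref{eq:harm} and \eqref{eq:mass} yield $\Delta^{-1}(L+1)^{-n}\le C$, which is false for small $\Delta$. Hence one of the initial states of Step 4 leads to a shock.
\end{proof}

\subsection{Example}\label{sec:ex}

Consider two Burgers equations, with $\lambda_1(x)=1+x$ and $\lambda_2(x)=\sqrt2+x$ near $x=0$. Let
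\[
H=h\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad B=I,\qquad K=-\kappa H,
\]
where $1/2<h<1/\sqrt2$, $\kappa>0$, and $(1+\kappa)h\sqrt2<1$. Then $\|H\|_2+\|F\|_2<1$, so (A1) and (A2) hold for all $\alpha$ and $s$. Assumptions (A3) and (A4) also hold, and $\tau^0=(1,1/\sqrt2)$ is Diophantine. By Remark~\ref{rem:TPT}, the linearized system satisfies the conditions of \cite[Theorem~2]{TPT} when $\kappa$ is small.

The critical order is $s^*=2+\log_2h$, and it ranges over $(1,3/2)$ as $h$ varies. For $h=0.6$ and $\kappa\le1/6$, we find $s^*\approx1.263$. With one first-order filter, every sufficiently fine rounding quantizer produces a shock from some small smooth state. With two such filters in cascade, no small admissible state does.

\section{Conclusions}

For scalar conservation laws coupled by a boundary matrix with $\rho_2(H)<1$, and with a stable linearized loop, $3/2$ is the least filter order that always prevents small measurement errors from creating shocks. Among integer orders, the first can fail, even through quantization alone, and the second always suffices.

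Three questions are not settled here. The first is the behavior at $s=s^*$. The second is the critical order for a general matrix $H$, for which Theorems~\ref{thm:pos} and~\ref{thm:neg} give bounds that need not agree. The third is whether Theorem~\ref{thm:pos} extends to systems whose components also interact inside the domain.

\appendix

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

(a) We have $\cE(t-x)\le\me^{a|x|}\cE(t)$ for all $x$. For $s=1$, the claim follows from $\dot\eta=\alpha(y-\eta)$. For $s>1$, we have $\dot\eta=G_s'*y$, and $\me^{ax}G_s'(x)$ is integrable. It remains to check that
\[
\int_\R\me^{a|x|}\,|G_s'(x+h)-G_s'(x)|\,dx\le Ch^{s-1},\qquad0<h\le1 .
\]
For $s<2$, we use $|G_s'(x)|\le Cx^{s-2}$ on $(0,2h)$, then $|G_s''(x)|\le Cx^{s-3}$ on $(h,2)$, and exponential decay beyond. For $s=2$, the function $G_2'$ has one jump, and its derivative elsewhere is bounded and decays exponentially.

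(b) We use Marchaud's formula \cite{SKM}. For $s<2$ and $\operatorname{Re}\zeta>0$, scaling and analytic continuation give $\int_0^\infty h^{-1-s}(1-\me^{-\zeta h})^2\,dh=c_s\zeta^s$ with $c_s>0$. Put
\[
y(t):=\frac1{c_s\alpha^s}\int_0^\infty\frac{\eta(t)-2\me^{-\alpha h}\eta(t-h)+\me^{-2\alpha h}\eta(t-2h)}{h^{1+s}}\,dh .
\]
The numerator is at most $C\min\{\|\eta\|_\infty,\,h^2\|\eta\|_{\cC^2}\}$ in modulus, which gives the bound on $y$. The Laplace transform of $y$ is $(1+\zeta/\alpha)^s\widehat\eta(\zeta)$, so $G_s*y=\eta$.

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

Let $U_i(x):=\int_0^x2x'\tau_i(x')\,dx'$. Then $\tl x^2\le U_i(x)\le\tu x^2$, and regular solutions satisfy $\partial_tU_i(X_i)+\partial_z(X_i^2)=0$. Take $D$ and $\mu>0$ with $\|DHD^{-1}\|_2^2<\me^{-\mu}$. With the usual exponential weight \cite{BC}, the function $V:=\sum_iD_{ii}^2\int_0^1\me^{-\mu z}U_i(X_i)\,dz$ satisfies
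\[
\dot V=|DW|^2-\me^{-\mu}|DY|^2-\mu\int_0^1\me^{-\mu z}|DX|^2\,dz\le-cV+C|g|^2 .
\]
Hence $\|X(\cdot,t)\|_{\cL^2}\le C\|g\|_\infty$ for $t<T^*$.

Choose $\gamma>0$ such that $|\lambda_i'|\ge c$ on $[-\gamma,\gamma]$. Suppose that $|X|\le\gamma$ up to a time $T<T^*$, and let $t\le T-\tl/2$. The characteristics issued from $[0,1/2]$ at time $t$ stay in the domain for a time $\tl/2$, and they do not meet. The function $\varphi(z):=\lambda_i(X_i(z,t))-\lambda_i(0)$ therefore satisfies $\varphi'\ge-2/\tl$ on $[0,1/2]$. It follows that $|\varphi|\ge|\varphi(1/4)|/2$ on an interval of length $\tl|\varphi(1/4)|/4\le1/4$ on one side of $z=1/4$. Thus
\[
|X_i(1/4,t)|^3\le C\|X(\cdot,t)\|_{\cL^2}^2\le C\|g\|_\infty^2 .
\]
A characteristic that enters before $T-\tu$ reaches $z=1/4$ before $T-\tl/2$. Hence $|W|\le C\|g\|_\infty^{2/3}$ up to $T-\tu$. Applying \eqref{eq:driven} on $\lceil\tu/\tl\rceil$ successive intervals of length $\tl$ extends this bound, with a larger constant, to $W$ and $X$ up to $T$. For small $\|g\|_\infty$ the bound is below $\gamma/2$. By continuity, it holds for all $T<T^*$.

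\end{document}
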